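# Detecting Low-rank Interactions in Contingency Tables with Fewer Counts than Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-linear model with low-rank interaction gives each row and each column of a count table its own regression on known covariates. We study it in sparse tables with order $n$ rows and columns and independent cells whose means are of order $1/n$. With $K$ covariates there are order $Kn$ nuisance parameters and only order $n$ counts. We show that the interaction can still be tested when $K=n^{o(1)}$, provided the counts have exponential tails and the projections on the covariates satisfy a norm condition. A corrected cycle count detects every alternative for which the squared spectral norm of the population residual exceeds the spectral norm of the variance matrix by a fixed factor. For Poisson counts this threshold cannot be lowered, even if the main effects are known. Below it, an asymptotically pivotal statistic approaches the oracle Neyman–Pearson power against random rank-one sign interactions of given strength. The normalized singular values of a rank-$r$ interaction are estimated with error of order $\sqrt{r/d}$, where $d$ is the count level per row, with no dependence on $K$. For some designs, the interaction matrix itself is not estimable once $K\to\infty$, and detection can fail at every bounded count level once $K\ge n^c$.

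Keywords: count data, sparse contingency tables, incidental parameters, Kesten–Stigum threshold, pivotal statistic, rank estimation

## 1 Introduction

Large tables of counts are often almost empty. In a survey of many sites and many species, a typical site may yield a handful of individuals, while the list of recorded traits and environmental variables is long. One wants to know whether sites and species are associated in a way that these covariates do not explain. For an $m_1\times m_2$ table $Y=(y_{ij})$, Robin et al. (2017) formalized this question with the model

$$\mathbb E[y_{ij}]=\nu\exp(\bar x_{ij}),\qquad \bar X=\bar\alpha U_2^T+U_1\bar\beta+\bar\Theta. \tag{1.1}$$

Here $\nu$ is a scale, and $U_1\in\mathbb R^{m_1\times K_1}$ and $U_2\in\mathbb R^{m_2\times K_2}$ are known covariates. The main effects $\bar\alpha$ and $\bar\beta$ are unknown, and $\bar\Theta$ is an interaction of low rank.

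Robin et al. estimate $\bar\Theta$ by nuclear norm penalization, and test $\bar\Theta=0$ with the largest singular value of the residual of the null fit. They leave open the power of such a test, the construction of a pivotal statistic, and the intrinsic difficulty of detecting an interaction. They also single out sparse tables as a problem for their method.

We study these questions when $m_1$ and $m_2$ are of order $n$ and $\nu=d/n$ with $d$ fixed. Each row then contains a bounded number of counts on average, and it may carry a diverging number of unknown slopes. The main effects cannot be estimated consistently. For an interaction of rank $r$, the right-hand side of the risk bound of Robin et al. is of order $(r+K_1+K_2)\log n/d$ and gives no information.

Our main finding is that these nuisance parameters do not move the detection threshold as long as $K_1+K_2=n^{o(1)}$. We assume bounded entries of $\bar X$, exponential tails, and a norm condition on the covariate projections. The reason is that spectral functionals of the *noiseless* null fit can be estimated even though the fit itself cannot (Section 2). Under these assumptions we obtain the following results.

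- **Threshold.** A test based on cycle counts is consistent above an explicit threshold, which is stated through the population version of the statistic of Robin et al. For Poisson counts the threshold is exact in the minimax sense (Section 3).
- **Pivot and power.** For Poisson counts we construct asymptotically uniform p-values. Below the threshold, against random rank-one sign interactions, they approach the power of the best test that knows all the main effects (Section 3).
- **Rank.** The singular values of $\bar\Theta/n$ can be estimated within $O(\sqrt{r/d})$. The rank is therefore recovered when the nonzero ones exceed this order (Section 4).

Section 5 shows that the condition $K_1+K_2=n^{o(1)}$ cannot be relaxed to any fixed power of $n$. It also shows that the results above hold in models where $\bar\Theta$ itself cannot be estimated.

The closest sharp results concern sparse random graphs. Mossel et al. (2015) located the Kesten–Stigum threshold for testing a two-community block model against an Erdős–Rényi graph. They used cycle counts, a second moment bound and small subgraph conditioning (Janson, 1995), and we follow this scheme. Optimal power in block models is studied by Banerjee and Ma (2017) and Mossel et al. (2024). Gulikers et al. (2018) allow independent and identically distributed degree parameters. Jin et al. (2021) adapt to unknown degrees when the degrees diverge, and De and Kunisky (2025) treat Gaussian noise with a known variance profile. These null models have at most one unknown parameter per row.

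A separate literature treats the incidental parameter problem (Neyman and Scott, 1948) by bias correction. Examples are higher-order influence functions (Robins et al., 2008), the jackknife in growing dimension (Lin et al., 2024) and higher-order orthogonalization (Bonhomme et al., 2024). These methods expand around a consistent preliminary estimate, which is not available here.

We also borrow three ideas. Polynomial approximation and moment matching come from functional estimation (Lepski et al., 1999; Wu and Yang, 2016). Counts of small subgraphs were used as moment estimators by Bickel et al. (2011), and by Kong and Valiant (2017) to estimate the spectrum of a matrix that is not itself estimable. Expansions of iterative algorithms over trees appear in Bayati et al. (2015). To our knowledge, neither the estimation of the noiseless fit in Proposition 1 nor its consequences for model (1.1) were known.

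## 2 Method

Let $n=\sqrt{m_1m_2}$. All limits are taken as $n\to\infty$, with $m_1/m_2$ bounded away from zero and infinity. We write $\|Z\|_{\sigma,s}$ for the Schatten $s$-norm and

$$\|Z\|_q=\Big(n^{-2}\sum_{i,j}|z_{ij}|^q\Big)^{1/q},$$

so that $\|Z\|_2=\|Z\|_{\sigma,2}/n$. Scalar functions act entrywise unless stated otherwise, and $\circ$ is the entrywise product.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections on the column spans of $U_1$ and $U_2$. These spans have dimensions $K_1$ and $K_2$ and contain the constant vectors. Put

$$\mathcal T(X)=(I-\Pi_1)X(I-\Pi_2),\qquad \mathcal P=I-\mathcal T.$$

The range $\mathcal V$ of $\mathcal P$ is the space of main effects. The interaction is $\bar\Theta=\mathcal T(\bar X)$, and the null hypothesis is $\mathbf H_0:\bar\Theta=0$.

**H 1.** *The $y_{ij}$ are independent nonnegative integers. For fixed positive constants $d,\gamma,\delta,A$, and with $\nu=d/n$:*

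*(i) $\mathbb E[y_{ij}]=\nu\exp(\bar x_{ij})$, where $\bar X\in\mathcal K=[-\gamma,\gamma]^{m_1\times m_2}$;*

*(ii) $\mathbb E[\exp(y_{ij}/\delta)]\le 1+A\nu$.*

Part (ii) holds for Poisson counts, for binary data, and for negative binomial counts with bounded variance-to-mean ratio.

**H 2.** *(i) There is $\kappa<\infty$ such that, for every fixed $q\ge2$, the operator norms on $\ell_q$ satisfy*

$$\limsup_n\|\Pi_1\|_{q\to q}\|\Pi_2\|_{q\to q}\le\kappa q.$$

*(ii) $\log(K_1+K_2)/\log n\to0$.*

Suppose, for example, that a projection is block diagonal and that each diagonal entry is at most $C$ divided by the size of its block. Then all its $\ell_q$ norms are at most $C$. So (i) covers a factor with any number of levels of any sizes. It also covers separate regressions on a few well-spread covariates within each level, such as piecewise polynomials.

The covariates and the constants are known. The matrix $\bar X$ and the laws of the cells may vary arbitrarily with $n$, so the limits below are uniform over the classes considered. We write

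$$\rho=\exp(\bar X),\qquad \mu=\nu\rho,\qquad \Sigma=(\operatorname{Var}y_{ij}),\qquad S=(\mathbb E y_{ij}^2).$$

**The signal.** Let $\varphi$ be the continuous function that equals $\exp$ on $[-\gamma,\gamma]$ and has slope $e^\gamma$ outside this interval. The *population null fit* is the matrix $\tilde X\in\mathcal V$ that solves $\mathcal P(\rho-\varphi(\tilde X))=0$. With $\eta=e^{-\gamma}$ and $\psi(x)=x-\eta\varphi(x)$, this equation reads

$$\tilde X=\mathcal P\big(\eta\rho+\psi(\tilde X)\big). \tag{2.1}$$

The function $\psi$ is bounded by $\gamma+1$ and is $(1-e^{-2\gamma})$-Lipschitz, so the solution exists and is unique. Define

$$\tilde\mu=\nu\varphi(\tilde X),\qquad \bar\lambda=\|\mu-\tilde\mu\|_{\sigma,\infty}. \tag{2.2}$$

When $\tilde X\in\mathcal K$, it is the ordinary Poisson fit of the null model to the table of means. In that case $\bar\lambda$ is, up to normalization, the zero-thresholding statistic of Robin et al. (2017) evaluated at $\mathbb EY$.

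Under $\mathbf H_0$ we have $\tilde X=\bar X$ and $\bar\lambda=0$. If $\bar\Theta$ has rank $r\ge1$, then

$$\bar\lambda\ge d\,e^{-\gamma}\,\|\bar\Theta\|_2/\sqrt r. \tag{2.3}$$

Indeed, $\varphi'\ge e^{-\gamma}$ and $\rho-\varphi(\tilde X)\perp\mathcal V$, so

$$e^{-\gamma}\|\bar\Theta\|_{\sigma,2}^2\le\langle\rho-\varphi(\tilde X),\bar X-\tilde X\rangle=\langle\rho-\varphi(\tilde X),\bar\Theta\rangle\le\nu^{-1}\bar\lambda\sqrt r\,\|\bar\Theta\|_{\sigma,2}.$$

**The statistic.** View $Y$ as a bipartite multigraph with $y_{ij}$ edges between row $i$ and column $j$. Let $N_L$ be its number of cycles of length $2L$. Thus $N_1=\sum\binom{y_{ij}}2$, and for $L\ge2$,

$$N_L=\frac1{2L}\sum y_{i_1j_1}y_{i_2j_1}y_{i_2j_2}\cdots y_{i_Lj_L}y_{i_1j_L},$$

where the rows are distinct and the columns are distinct. Then $\mathbb EN_L=\operatorname{tr}(\mu\mu^T)^L/(2L)+O(1/n)$, which we write as

$$\mathbb EN_L=b_L+\frac{\|\mu-\tilde\mu\|_{\sigma,2L}^{2L}}{2L}+O(1/n),\qquad b_L=\frac{\|\mu\|_{\sigma,2L}^{2L}-\|\mu-\tilde\mu\|_{\sigma,2L}^{2L}}{2L}. \tag{2.4}$$

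The scale of the fluctuations of $N_L$ will be measured by $p_L=m_1^{-1}\mathbf 1^T(SS^T)^L\mathbf 1$. The baseline $b_L$ depends nonlinearly on all the main effects. The key fact is that it can be estimated.

**Proposition 1.** *Assume **H 1** and **H 2**. For each $L\ge1$ there are statistics $\hat b_L$ and $\hat p_L\ge0$ such that $\hat b_L-b_L\to0$ and $\hat p_L-p_L\to0$ in probability, uniformly over the laws satisfying **H 1**.*

*Proof.* See Appendix A. □

To construct $\hat b_L$, we iterate (2.1) finitely many times, with $\psi$ replaced at each step by a polynomial. This approximates $b_L$ by a polynomial in $\mu$. Each monomial is indexed by a forest, because the projection $\mathcal P$ breaks every cycle. Forests occur at least order $n$ times in the table, whereas short cycles occur a bounded number of times. Replacing $\mu$ by $Y$ on distinct rows and columns therefore gives an error of order $n^{-1/2}$, times a fixed power of $(K_1+K_2)\log n$.

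## 3 Statistical guarantees

For $L\ge2$, consider the test

$$\phi_L=\mathbb 1\big\{N_L-\hat b_L>L\sqrt{\hat p_L}\big\}. \tag{3.1}$$

**Theorem 3.1.** *Assume **H 1** and **H 2**. There is a constant $C$, depending only on $\gamma,\delta,A$, such that the following hold.*

*(i) Under $\mathbf H_0$, $\limsup_n\mathbb P(\phi_L=1)\le C/L^2$.*

*(ii) If $(1+\varepsilon)^L\ge6L^2$ and*

$$\bar\lambda^2\ge(1+\varepsilon)\|\Sigma\|_{\sigma,\infty}, \tag{3.2}$$

*then $\limsup_n\mathbb P(\phi_L=0)\le C/L^2$.*

*Consequently, if $L\to\infty$ slowly enough, both error probabilities tend to zero uniformly, for every fixed $\varepsilon>0$.*

*Proof.* See Appendix B. □

The test needs neither the rank nor the variances. For Poisson counts $\Sigma=\mu$, and by (2.3) condition (3.2) holds as soon as

$$d\,\|\bar\Theta\|_2^2\ge(1+\varepsilon)e^{3\gamma}\,r.$$

This number of counts per row does not involve $K_1$ or $K_2$.

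We now take the counts to be Poisson and look below the threshold. Fix $s\in(0,1)$ and $J\ge1$, and put

$$T_J=\sum_{L=1}^JN_L\log(1+s^{2L}).$$

Let $T_J'$ be the same sum computed from independent Poisson variables with means $\max(\hat b_L,0)$, and let $\mathbb P'$ denote probability conditional on the data. With an independent uniform variable $\xi$, define the p-value

$$\mathsf p_J=\mathbb P'(T_J'>T_J)+\xi\,\mathbb P'(T_J'=T_J). \tag{3.3}$$

To define the alternatives, take any $X^*\in\mathcal V$ with $\|X^*\|_\infty-\log(1-s)\le\gamma$. Let $\mathbb P^*$ be the law of the table with means $\mu^*=\nu\exp(X^*)$. Let $\mathbb Q$ be its law when the means are

$$\mu_{ij}=\mu^*_{ij}(1+su_iv_j), \tag{3.4}$$

where the $u_i$ and $v_j$ are independent uniform signs. These tables satisfy **H 1**. Their interaction is $\operatorname{artanh}(s)\,\mathcal T(uv^T)$, which has rank at most one. Let $\beta_n(\alpha)$ be the power of the most powerful level-$\alpha$ test of $\mathbb P^*$ against $\mathbb Q$. That test knows $X^*$.

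**Theorem 3.2.** *Assume **H 1**, **H 2** and Poisson counts.*

*(i) Under $\mathbf H_0$, $\mathsf p_J$ converges in law to the uniform distribution on $[0,1]$, whatever the main effects.*

*(ii) The alternatives (3.4) satisfy $\bar\lambda^2/\|\Sigma\|_{\sigma,\infty}=s^2\|\mu^*\|_{\sigma,\infty}+o_P(1)$.*

*(iii) Suppose that $\limsup_n s^2\|\mu^*\|_{\sigma,\infty}<1$. Then no test of $\mathbb P^*$ against $\mathbb Q$ has both error probabilities tending to zero. Moreover, for every $\alpha\in(0,1)$,*

$$\limsup_{J\to\infty}\ \limsup_{n\to\infty}\ \big\{\beta_n(\alpha)-\mathbb Q(\mathsf p_J\le\alpha)\big\}\le0 .$$

*Proof.* See Appendix C. □

By (ii) and (iii), the factor $1+\varepsilon$ in (3.2) cannot be replaced by $1-\varepsilon$. For instance, take $X^*=0$, $d>1$, $\gamma\ge-\log(1-d^{-1/2})$ and $s^2$ slightly below $1/d$. This is a minimax statement: particular alternatives may be detectable below the threshold.

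## 4 Choice of the rank

The argument behind Proposition 1 applies to the noiseless nuclear norm penalized fit as well as to the null fit. This gives the spectrum of the interaction.

**Theorem 4.1.** *Assume **H 1** and **H 2**. There are statistics $\hat\sigma_1\ge\hat\sigma_2\ge\dots\ge0$ such that, with $r=\operatorname{rk}(\bar\Theta)$,*

$$\Big(\sum_k\big(\hat\sigma_k-\sigma_k(\bar\Theta)/n\big)^2\Big)^{1/2}\le C_0\sqrt{r/d}+o_P(1). \tag{4.1}$$

*The statistics do not use $r$. The constant $C_0$ depends only on $\gamma,\delta,A$ and the bounds on $m_1/m_2$. Let*

$$\hat r=\max\{k:\hat\sigma_k>2C_0\sqrt{k/d}\},\qquad \max\emptyset=0.$$

*Then $\mathbb P(\hat r=r)\to1$ whenever $r=0$ or $\sigma_r(\bar\Theta)/n\ge4C_0\sqrt{r/d}$.*

*Proof.* See Appendix D. □

For large $d$, the order $d^{-1/2}$ cannot be improved. Otherwise one could test consistently against (3.4) with $X^*=0$ and $s=(2d)^{-1/2}$, contradicting Theorem 3.2.

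A denser table can be reduced to any fixed count level by setting cells to zero at random, which preserves $\gamma$, $\delta$ and $A$. Hence, for bounded rank, the normalized singular values are consistently estimable as soon as the count level tends to infinity, however slowly.

## 5 Number of covariates

The following design shows what cannot be done. Let $m_1=m_2=n$, and split the columns into $G$ groups of equal size, with $G$ even. Let $v\in\{\pm1\}^n$ equal $+1$ on half of the groups and $-1$ on the others. Let $\Pi_1$ project on the constants, and let $\Pi_2$ project on the vectors that are constant on groups and orthogonal to $v$.

Then $K_1+K_2=G$, and **H 2**(i) holds because $\|\Pi_1\|_{q\to q}=1$ and $\|\Pi_2\|_{q\to q}\le2$. Every $\bar X$ whose rows are constant on groups has an interaction of rank at most one.

**Theorem 5.1.** *Consider this design, with Poisson counts satisfying **H 1**.*

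*(i) There is $s_0=s_0(\gamma)>0$ such that, if $G\to\infty$, then for every fixed $d$,*

$$\liminf_n\ \inf_{\hat\Theta}\ \sup_{\bar X\in\mathcal K,\ \operatorname{rk}\bar\Theta\le1}\mathbb E\|\hat\Theta-\bar\Theta\|_2^2\ge s_0^2 .$$

*(ii) For every $c\in(0,1]$ there is $s_1=s_1(c,\gamma)>0$ with the following property. Suppose that $G\ge n^c$ and that $d$ is fixed. Then, for every test of $\mathbf H_0$ against $\{\operatorname{rk}\bar\Theta=1,\ \|\bar\Theta\|_2\ge s_1\}$, the sum of the two maximal error probabilities is at least $1-o(1)$.*

*Proof.* See Appendix E. □

Take $G\to\infty$ with $G=n^{o(1)}$. For large $d$, Theorem 4.1 estimates the size of the interaction to any prescribed accuracy, while by (i) the error on the matrix stays above $s_0$.

In (ii), inequality (2.3) shows that the alternatives exceed the threshold (3.2) by an arbitrarily large factor when $d$ is large. So Theorem 3.1 fails if the number of covariates is allowed to be any fixed power of $n$.

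## 6 Discussion

In sparse tables satisfying **H 1** and **H 2**, unknown row and column slopes do not change the minimax detection threshold for Poisson counts. Against random rank-one sign interactions below that threshold, they cause no asymptotic loss of power. This remains true when they outnumber the counts by a diverging factor.

These results are asymptotic, and we report no experiments. For fixed accuracy, $\hat b_L$ is a polynomial of bounded degree in the counts and is computable in polynomial time. However, the degree given by our proof is large, and the preliminary estimate used for Theorem 4.1 involves an exponentially large net. Practical versions would need further work.

We do not know whether **H 2**(i) can be removed; we use it to control the tails of the iterates of (2.1). It would also be useful to find the exact threshold when $d$ grows with $n$ and the interaction shrinks accordingly.

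## A Proof of Proposition 1

Let $F$ be a fixed forest whose edges join row vertices to column vertices. Isolated vertices are allowed. A labelling $\ell$ sends row vertices to rows and column vertices to columns, and so sends each edge $e$ to a cell $\ell(e)$. For a function $w$ on labellings, put

$$t(F,w;Z)=\operatorname{Avg}_\ell\ w(\ell)\prod_{e\in F}z_{\ell(e)}.$$

Let $t^*(F,w;Z)$ be the same average with the terms of non-injective labellings replaced by zero.

**Lemma A.1.** *Let $Z$ have independent nonnegative entries with $\mathbb Ez_{ij}=O(1)$ and $\mathbb Ez_{ij}^2=O(n)$, uniformly. Then*

$$\mathbb E\big(t^*(F,w;Z)-t(F,w;\mathbb EZ)\big)^2=O(\|w\|_\infty^2/n).$$

*Proof.* An injective labelling uses distinct cells, and a proportion $O(1/n)$ of labellings are not injective. So the bias is $O(\|w\|_\infty/n)$.

The products for two injective labellings are independent unless they share $k\ge1$ cells, and in that case their covariance is $O(n^k)$. The shared cells form a forest, so they meet at least $k+1$ rows and columns in total. The proportion of such pairs is therefore $O(n^{-k-1})$. Summing over $k$ bounds the variance. □

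By **H 1**(ii), $\mathbb Ey_{ij}^k\le k!\,\delta^kA\nu$. The lemma thus applies to $Y/\nu$ and to $Y\circ Y/\nu$. If $F$ is the path with $2L$ edges whose ends are row vertices, then $p_L=d^{2L}t(F,1;S/\nu)$. We take $\hat p_L=d^{2L}t^*(F,1;Y\circ Y/\nu)$.

For later use we allow an auxiliary known matrix $B\in[0,e^\gamma]^{m_1\times m_2}$. For a matrix $Z$ that is a function of $(n,\bar X,B)$, and for $2\le q<\infty$, put

$$[Z]_q=\limsup_n\ \sup_{\bar X\in\mathcal K,\,B}\|Z\|_q .$$

Nonzero projections have norm at least one, so **H 2**(i) gives

$$\max\big([\Pi_1Z]_q,[Z\Pi_2]_q,[\mathcal PZ]_q,[\mathcal TZ]_q\big)\le4\kappa q\,[Z]_q. \tag{A.1}$$

We use three definitions.

- A *forest sum* is a finite sum of terms $t(F,w;\rho)$. The forests do not depend on $n$. The weights may depend on the covariates and on $B$, but not on $\bar X$, and they are bounded by $n^{o(1)}$ uniformly in $B$.
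- A *forest matrix* is defined in the same way, except that each forest has a row root and a column root lying in *different components*. Entry $(i,j)$ is the average over labellings that send the roots to $i$ and $j$.
- A matrix $Z$ is *accessible* if, for every $q$, $[Z]_q<\infty$ and $Z$ is a limit of forest matrices in $[\cdot]_q$.

**Lemma A.2.**

*(i) Constant matrices, $B$ and $\mathcal P\rho$ are accessible.*

*(ii) Accessible matrices are closed under linear combinations, entrywise products, the product $n^{-2}Z_1Z_2^TZ_3$, the maps $\mathcal P$ and $\mathcal T$, and limits in all the seminorms $[\cdot]_q$.*

*(iii) If $Z$ is accessible and $[Z]_q\le Cq$ for all $q\ge2$, then $\psi(Z)$ is accessible.*

*(iv) Let each of $Z_1,\dots,Z_{2L}$ be accessible or equal to $\rho$, and let at least one be accessible. Then, for every $\varepsilon>0$, some forest sum is within $\varepsilon$ of*

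$$n^{-2L}\operatorname{tr}(Z_1Z_2^T\cdots Z_{2L-1}Z_{2L}^T)$$

*for all large $n$, uniformly in $\bar X$ and $B$.*

*Proof.* *(i) and (ii).* Constant matrices and $B$ are forest matrices with two isolated roots. Closure under linear combinations and limits is immediate.

The entrywise product of two forest matrices is obtained by identifying their row roots and their column roots. The triple product is obtained by joining three forests in series. In both cases the result is a forest whose roots lie in different components. Closure then follows from

$$\|Z_1\circ Z_2\|_q\le\|Z_1\|_{2q}\|Z_2\|_{2q},\qquad \|n^{-2}Z_1Z_2^TZ_3\|_q\le\|Z_1\|_q\|Z_2\|_2\|Z_3\|_q .$$

For the projections, let $D$ be the diagonal indicator matrix of the rows with $(\Pi_1)_{ii}\le K_1\log n/m_1$, and put $\Pi_1'=D\Pi_1D$. The entries of $m_1\Pi_1'$ are bounded by $K_1\log n=n^{o(1)}$.

If $Z$ is a forest matrix, or if $Z=\rho$, then $\Pi_1'Z$ is a forest matrix. To see this, add an isolated vertex as the new row root, and multiply the weight by the entry of $m_1\Pi_1'$ indexed by the new and old row roots.

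Since $\operatorname{tr}\Pi_1=K_1$, the matrix $D$ removes a proportion at most $1/\log n$ of the rows. Hence $\|(I-D)Z\|_q\le(\log n)^{-1/(2q)}\|Z\|_{2q}$. Now

$$\Pi_1-\Pi_1'=(I-D)\Pi_1+D\Pi_1(I-D),$$

so (A.1) gives $[(\Pi_1-\Pi_1')Z]_q=0$ whenever $[Z]_{2q}<\infty$. Also $\|\Pi_1'\|_{q\to q}\le\|\Pi_1\|_{q\to q}$. Therefore $\Pi_1Z$ is accessible if $Z$ is accessible or $Z=\rho$. The same holds for $Z\Pi_2$, and the claims about $\mathcal P$ and $\mathcal T$ follow.

*(iii).* We use the solution of Bernstein's approximation problem for the exponential weight (see Lubinsky, 2007, Section 1). For every bounded continuous $f$ and all $a,\varepsilon>0$, there is a polynomial $p$ with $|f(x)-p(x)|\le\varepsilon e^{a|x|}$ on $\mathbb R$.

Fix $q$. Choose $a>0$ so small that $\mathbb Ee^{aq|\zeta|}\le2$ for every random variable with $(\mathbb E|\zeta|^k)^{1/k}\le Ck$ for all $k\ge2$. Take $p$ as above for $f=\psi$.

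Consider a sequence $(n,\bar X,B)$ that realizes $[\psi(Z)-p(Z)]_q$. Along a subsequence, the empirical law of the entries of $Z$ converges weakly to the law of such a $\zeta$. All its moments are bounded, so the integrals of $|\psi-p|^q$ converge as well. Thus $[\psi(Z)-p(Z)]_q\le2\varepsilon$. Since $p(Z)$ is accessible by (ii), the claim follows.

*(iv).* The normalized trace is multilinear and bounded by $\prod_l\|Z_l\|_2$. We may therefore replace the accessible factors by forest matrices. The trace joins the $2L$ graphs in a ring at their roots, with a single edge for each factor $\rho$. A cycle in the resulting graph would have to cross every piece from one root to the other. This is impossible in a piece whose roots lie in different components. So the resulting graph is a forest. □

Let $\mathcal D_t$ denote soft-thresholding of singular values at level $t$, with $\mathcal D_\infty=0$. For fixed $\tau\in(0,\infty]$, define

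$$\mathcal M_\tau(X)=\mathcal P\big(\eta\rho+\psi(X)\big)+\mathcal D_{n\tau}\big(\mathcal T(\eta B+\psi(X))\big).$$

The two terms lie in $\mathcal V$ and $\mathcal V^\perp$, and $\mathcal D_{n\tau}$ is nonexpansive. So $\mathcal M_\tau$ is a $(1-e^{-2\gamma})$-contraction for $\|\cdot\|_2$. Its fixed point $X^\tau$ satisfies

$$\|X-X^\tau\|_2\le e^{2\gamma}\|X-\mathcal M_\tau(X)\|_2\quad\text{for every }X, \tag{A.2}$$

and $X^\infty=\tilde X$.

**Lemma A.3.** *The matrices $X^\tau$ and $\varphi(X^\tau)$ are accessible.*

*Proof.* Put $c_0=\gamma+2$. Let $\|W\|_\infty\le c_0$ and $Z=\mathcal T(W)$. For a continuous function $f$ on $[0,c_0^2]$, acting here on eigenvalues, define

$$\Gamma_f=n^{-2}Z\,f(n^{-2}Z^TZ)\,Z^TZ .$$

The choice $f(t)=(\sqrt t-\tau)_+\,t^{-3/2}$, with $f(0)=0$, gives $\Gamma_f=\mathcal D_{n\tau}(Z)$. For any $f$ we can write

$$\Gamma_f=\mathcal T(n^{-2}WMW),\qquad M=(I-\Pi_2)f(n^{-2}Z^TZ)Z^T(I-\Pi_1).$$

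Here $\|M\|_{\sigma,\infty}\le c_0n\|f\|_\infty$. The rows and columns of $W$ have Euclidean norms at most $c_0\sqrt{m_2}$ and $c_0\sqrt{m_1}$, respectively. So the entries of $n^{-2}WMW$ are bounded by $c_0^3\|f\|_\infty$, and (A.1) gives

$$[\Gamma_f]_q\le4\kappa q\,c_0^3\|f\|_\infty. \tag{A.3}$$

Suppose that $W$ is accessible. For polynomial $f$, the matrix $\Gamma_f$ is accessible by Lemma A.2(ii). By (A.3), linearity in $f$ and the Weierstrass theorem, so is $\mathcal D_{n\tau}(\mathcal TW)$.

Now set $X_0=0$ and $X_{t+1}=\mathcal M_\tau(X_t)$. The matrices $\eta\rho+\psi(X)$ and $\eta B+\psi(X)$ are bounded by $c_0$ for every $X$. Hence (A.1) and (A.3) give $[X_t]_q\le Cq$ and $[X^\tau]_q\le Cq$, with $C$ independent of $t$ and $q$. By induction and Lemma A.2, every $X_t$ is accessible.

Contraction gives $[X_t-X^\tau]_2\to0$. The inequality $\|Z\|_q^q\le\|Z\|_2\|Z\|_{2q-2}^{q-1}$ extends this to every $q$, so $X^\tau$ is accessible. Finally, $\varphi(X^\tau)=e^\gamma(X^\tau-\psi(X^\tau))$ is accessible by Lemma A.2(iii). □

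We can now finish the proof. Expand $\|\mu-\tilde\mu\|_{\sigma,2L}^{2L}$ as a trace in (2.4). The term containing only $\mu$ cancels. So $b_L$ is a fixed linear combination of normalized traces, each with at least one factor $\varphi(\tilde X)$.

Take $B=0$. By Lemmas A.3, A.2(iv) and A.1, for each $k$ there are a statistic $\hat b_L^{(k)}$ and a number $n_k$ such that

$$\sup\mathbb P\big(|\hat b_L^{(k)}-b_L|>1/k\big)\le1/k\quad\text{for }n\ge n_k,$$

where the supremum is over the laws satisfying **H 1**. We may take $n_k$ increasing to infinity. Set $\hat b_L=\hat b_L^{(k)}$ for $n_k\le n<n_{k+1}$. □

## B Proof of Theorem 3.1

The counts are integers, so $\nu e^{-\gamma}\le S_{ij}\le2\delta^2A\nu$. In particular $p_L\ge(de^{-\gamma})^{2L}$.

With $C_1=2\delta^2Ae^\gamma$ we have $S_{ij}\le C_1S_{i'j}$ for all $i,i',j$. Hence $((SS^T)^L)_{ii}\le C_1((SS^T)^L)_{ii'}$. Averaging over $i'$ and summing over $i$ gives the first of the bounds

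$$\operatorname{tr}(SS^T)^L\le C_1p_L,\qquad p_L\le\|S\|_{\sigma,\infty}^{2L}=\|\Sigma\|_{\sigma,\infty}^{2L}+o(1). \tag{B.1}$$

The last equality holds because $S-\Sigma=\mu\circ\mu$ has entries $O(n^{-2})$.

We next bound the variance of $N_L$. Two different cycles of cells that share $k\ge1$ cells share a forest, and so share at least $k+1$ vertices. There are $O(n^{4L-k-1})$ such pairs, and each has covariance $O(n^{-4L+k})$. The variances of the individual terms sum to at most $\operatorname{tr}(SS^T)^L$. Thus $\operatorname{Var}N_L\le C_1p_L+o(1)$, and

$$\limsup_n\mathbb P\big(|N_L-\mathbb EN_L|>L\sqrt{p_L}/2\big)\le4C_1/L^2. \tag{B.2}$$

Under $\mathbf H_0$, (2.4) gives $\mathbb EN_L=b_L+o(1)$. Under the conditions of (ii), (2.4) and (B.1) give

$$\mathbb EN_L-b_L\ge\frac{(1+\varepsilon)^L}{2L}\|\Sigma\|_{\sigma,\infty}^L-o(1)\ge3L\sqrt{p_L}-o(1).$$

Both (i) and (ii) now follow from (B.2) and Proposition 1, with $C=4C_1$.

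These bounds hold along arbitrary sequences of laws, and hence uniformly. Put $\varepsilon_L=(6L^2)^{1/L}-1$, which tends to zero. Choose $n_L$ increasing to infinity such that, for $n\ge n_L$, both maximal error probabilities of $\phi_L$ at separation $\varepsilon_L$ are at most $2C/L^2$. Using $\phi_L$ for $n_L\le n<n_{L+1}$ proves the last assertion. □

## C Proof of Theorem 3.2

**Lemma C.1.** *Let the cells be independent Poisson variables with means $\mu_{ij}=O(1/n)$, uniformly. Then the total variation distance between the law of $(N_1,\dots,N_J)$ and that of independent Poisson variables with means $\operatorname{tr}(\mu\mu^T)^L/(2L)$ tends to zero.*

*Proof.* Pass to a subsequence along which these means converge. A joint factorial moment is the expected number of ordered tuples of distinct cycles. Vertex-disjoint tuples contribute the corresponding Poisson moment, up to $O(1/n)$.

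The union of any other tuple is a multigraph with more edges than vertices. The $k$th factorial moment of $y_{ij}$ is $\mu_{ij}^k$, so the expected number of copies of such a multigraph is $O(1/n)$. The method of moments gives convergence in law, which on $\mathbb N^J$ is convergence in total variation. □

*Proof of (i).* Under $\mathbf H_0$, the Poisson means in Lemma C.1 are the $b_L$. Replacing $\hat b_L$ by $b_L$ in (3.3) changes $\mathsf p_J$ by at most $\sum_{L\le J}|\hat b_L-b_L|=o_P(1)$. After this replacement, the randomized p-value is exactly uniform under the product Poisson law. Lemma C.1 concludes.

*Proof of (ii).* Let $D_u$ and $D_v$ be the diagonal matrices of signs, and write $\mu=\mu^*+E$ with $E=sD_u\mu^*D_v$. A direct computation gives

$$\mathbb E\|\mu^{*T}E\|_{\sigma,2}^2=s^2\sum_{i,j,j'}(\mu^*_{ij}\mu^*_{ij'})^2=O(1/n).$$

Likewise $\|\mu^*E^T\|_{\sigma,2}=o_P(1)$ and $\operatorname{tr}(\mu^*E^T)=o_P(1)$.

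The Frobenius norms of $\mu^*$ and $E$ are bounded. In the expansion of $\operatorname{tr}(\mu\mu^T)^L$, every mixed word has two adjacent factors of different kinds, so its trace is $o_P(1)$. Therefore

$$\operatorname{tr}(\mu\mu^T)^L=(1+s^{2L})\operatorname{tr}(\mu^*\mu^{*T})^L+o_P(1). \tag{C.1}$$

Any mean matrix $M$ allowed by **H 1** satisfies

$$\|M\|_{\sigma,\infty}^{2L}\le\operatorname{tr}(MM^T)^L\le e^{4\gamma}\|M\|_{\sigma,\infty}^{2L}.$$

Taking $L$ large in (C.1) thus gives $\|\Sigma\|_{\sigma,\infty}=\|\mu\|_{\sigma,\infty}=\|\mu^*\|_{\sigma,\infty}+o_P(1)$.

The variables $u_iv_j$ are orthonormal, so $\mathbb E\|\mathcal P(E/\nu)\|_2^2\le e^{2\gamma}n^{-2}\dim\mathcal V\to0$. Applying (A.2) at $X=X^*$ with $\tau=\infty$ gives

$$\|X^*-\tilde X\|_2\le e^{\gamma}\|\mathcal P(E/\nu)\|_2=o_P(1).$$

Hence $\|\tilde\mu-\mu^*\|_{\sigma,2}=o_P(1)$ and $\bar\lambda=s\|\mu^*\|_{\sigma,\infty}+o_P(1)$. This proves (ii).

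*Proof of (iii).* Put $\theta_L=\operatorname{tr}(\mu^*\mu^{*T})^L/(2L)$ and $\Lambda=d\mathbb Q/d\mathbb P^*$. By assumption there is $\varrho<1$ such that $s^{4L}\theta_L\le e^{4\gamma}\varrho^L$ for all $L$ and all large $n$.

The Poisson likelihood gives $\mathbb E^*\Lambda^2=\mathbb E\exp(s^2u^T\mu^*v)$. Since $\cosh x\le e^{x^2/2}$, this expectation can only increase if first $v$ and then $u$ are replaced by standard Gaussian vectors. Therefore

$$\mathbb E^*\Lambda^2\le\det(I-s^4\mu^*\mu^{*T})^{-1/2}=\exp\Big(\sum_{L\ge1}s^{4L}\theta_L\Big)=O(1). \tag{C.2}$$

By the Cauchy–Schwarz inequality, events of vanishing $\mathbb P^*$-probability have vanishing $\mathbb Q$-probability. This rules out consistent tests. It also shows that $\hat b_L-\theta_L\to0$ in $\mathbb Q$-probability.

Fix $J$. Pass to a subsequence that realizes the inner upper limit and along which every $\theta_L$ converges, and keep the notation $\theta_L$ for the positive limits. By Lemma C.1 and (C.1), the laws of $N=(N_1,\dots,N_J)$ under $\mathbb P^*$ and $\mathbb Q$ converge to product Poisson laws $\pi_0$ and $\pi_1$, with means $\theta_L$ and $(1+s^{2L})\theta_L$.

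The log-likelihood ratio of $\pi_1$ to $\pi_0$ is $T_J$ minus a constant. By the Neyman–Pearson lemma and the argument for (i),

$$\mathbb Q(\mathsf p_J\le\alpha)\to\beta^J(\alpha),$$

where $\beta^J(\alpha)$ is the optimal power for testing $\pi_0$ against $\pi_1$.

Let $\Lambda_J=\mathbb E^*[\Lambda\mid N]$. As a function of $N$, it converges pointwise to $d\pi_1/d\pi_0$. Fatou's lemma gives $\liminf\mathbb E^*\Lambda_J^2\ge\exp(\sum_{L\le J}s^{4L}\theta_L)$. Together with (C.2), this yields

$$\limsup_n\mathbb E^*(\Lambda-\Lambda_J)^2\le C\varrho^J,$$

where $C$ depends only on $\gamma$ and $\varrho$.

Finally, let $\phi$ be any level-$\alpha$ test and put $\bar\phi=\mathbb E^*[\phi\mid N]$. Its power satisfies

$$\mathbb E^*[\phi\Lambda]\le\mathbb E_{\mathbb Q}[\bar\phi]+\big(\mathbb E^*(\Lambda-\Lambda_J)^2\big)^{1/2}.$$

The test $\bar\phi$ has level at most $\alpha+o(1)$ under $\pi_0$. The function $\beta^J$ is concave, hence continuous at $\alpha$. Therefore $\limsup\beta_n(\alpha)\le\beta^J(\alpha)+(C\varrho^J)^{1/2}$. Letting $J\to\infty$ completes the proof. □

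## D Proof of Theorem 4.1

Assign each cell to one of two halves by an independent fair coin. Write $Y=Y'+Y''$, where $Y'$ and $Y''$ are zero outside their own halves. We build $B$ from $Y'$, using the truncation to light pairs familiar from Feige and Ofek (2005).

**Lemma D.1.** *There is a function $B\in[0,e^\gamma]^{m_1\times m_2}$ of $Y'$ such that $\|B-\rho\|_{\sigma,\infty}\le C_2n/\sqrt d$ with probability tending to one. The constant $C_2$ depends only on $\gamma,\delta,A$ and the bounds on $m_1/m_2$.*

*Proof.* Take $1/4$-nets of the unit spheres of $\mathbb R^{m_1}$ and $\mathbb R^{m_2}$, and rescale them by $\sqrt{m_1}$ and $\sqrt{m_2}$. This gives at most $9^{m_1+m_2}$ pairs $(u,v)$, and for every matrix $M$,

$$\|M\|_{\sigma,\infty}/n\le2\max_{u,v}n^{-2}\langle M,uv^T\rangle.$$

For each pair, let $Q$ be $uv^T$ with the entries larger than $\sqrt d$ in absolute value set to zero. Then $\|Q\|_2\le1$ and $\|uv^T-Q\|_1\le d^{-1/2}$. Let $B$ minimize $\max_Q|\langle B-2Y'/\nu,Q\rangle|$ over $[0,e^\gamma]^{m_1\times m_2}$.

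For $|h|\le1$, the exponential series and **H 1**(ii) give

$$\log\mathbb E\exp\big(h(y_{ij}'-\mathbb Ey_{ij}')/\delta\big)\le h^2A\nu.$$

Apply this with $h=\pm Q_{ij}/\sqrt d$. The bounds sum over the cells to at most $An$. By Markov's inequality and a union bound, with probability tending to one,

$$\max_Q\big|\langle Y'-\mathbb EY',Q\rangle\big|\le\delta\sqrt d\,\big(An+3m_1+3m_2\big).$$

Since $\mathbb EY'=\nu\rho/2$, it follows that $\max_Qn^{-2}|\langle\rho-2Y'/\nu,Q\rangle|\le C/\sqrt d$. By minimality, the same bound holds for $B$. Because $\|B-\rho\|_\infty\le e^\gamma$, we obtain $\|B-\rho\|_{\sigma,\infty}/n\le2(2C+e^\gamma)/\sqrt d$. □

*The noiseless penalized fit is close to the truth.* Take $\tau=\eta C_2/\sqrt d$. Since $\psi(\bar X)=\bar X-\eta\rho$,

$$\mathcal M_\tau(\bar X)-\bar X=\mathcal D_{n\tau}(\bar\Theta+E)-\bar\Theta,\qquad E=\eta\,\mathcal T(B-\rho).$$

On the event of Lemma D.1, $\|E\|_{\sigma,\infty}\le n\tau$. By Weyl's inequality, $\mathcal D_{n\tau}(\bar\Theta+E)$ then has rank at most $r$. So the difference above has rank at most $2r$ and spectral norm at most $2n\tau$. By (A.2),

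$$\|\mathcal T(X^\tau)-\bar\Theta\|_2\le e^{2\gamma}\sqrt{8r}\,\tau=C_0\sqrt{r/d},\qquad C_0=\sqrt8\,e^\gamma C_2. \tag{D.1}$$

*Its singular values are estimable.* Put $a_k=\sigma_k(\mathcal TX^\tau)/n$. We have $\mathcal TX^\tau=\mathcal D_{n\tau}(\mathcal TW)$ for a matrix $W$ with $\|W\|_\infty\le c_0$. Hence $a_k\le c_0$, and at most $R=\lceil c_0^2/\tau^2\rceil$ of the $a_k$ are nonzero. By Lemmas A.2 and A.3, each power sum $\sum_ka_k^{2L}$ is approximated by forest sums, uniformly in $\bar X$ and $B$.

Condition on the matrix $Y'$, but not on the coins. The weights of these forest sums are then fixed, and the cells of $Y''$ are independent. If $y_{ij}'>0$, then $y_{ij}''=0$. Otherwise,

$$\mathbb E[(y_{ij}'')^k\mid Y']=\tfrac12\,\mathbb E[y_{ij}^k]\,\big(1+O(1/n)\big),\qquad k=1,2.$$

So Lemma A.1 applies conditionally to $2Y''/\nu$.

The conditional mean $\rho'$ of $2Y''/\nu$ is bounded. Since $Y'$ has $O_P(n)$ nonzero cells, $\|\rho'-\rho\|_1=O_P(1/n)$. Replacing $\rho'$ by $\rho$ therefore changes a forest sum by $o_P(1)$. The diagonal argument at the end of Appendix A now gives consistent estimates of the power sums for $L=1,\dots,R$.

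By Newton's identities, the map from ordered $R$-tuples in $[0,c_0]$ to these power sums is injective. It is continuous on a compact set, so its inverse is uniformly continuous. Let $(\hat\sigma_1,\dots,\hat\sigma_R)$ be a tuple whose power sums are closest to the estimates, and put $\hat\sigma_k=0$ for $k>R$. Then $\sum_k(\hat\sigma_k-a_k)^2=o_P(1)$.

The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. Hence (D.1) gives (4.1).

Finally, with probability tending to one, $\hat\sigma_k<2C_0\sqrt{k/d}$ for all $k>r$. Under the stated separation we also have $\hat\sigma_r>2C_0\sqrt{r/d}$ when $r\ge1$. Thus $\hat r=r$. □

## E Proof of Theorem 5.1

We use matrices whose row $i$ takes a constant value $x_{ig}$ on group $g$. Write $v_g$ for the sign of group $g$. Then

$$\bar\Theta=(\vartheta-\bar\vartheta\mathbf 1)v^T,\qquad \vartheta_i=\frac1G\sum_gv_gx_{ig},\qquad \bar\vartheta=\frac1n\sum_i\vartheta_i .$$

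The group totals within rows are sufficient. They are independent Poisson variables with means $\omega e^{x_{ig}}$, where $\omega=d/G$.

*Proof of (i).* Put $a=1-e^{-\gamma}$ and draw independent uniform signs $u_i$. If $v_g=u_i$, set $e^{x_{ig}}=1$. Otherwise draw $e^{x_{ig}}$ uniformly from $\{1-a,1+a\}$, independently. Then $\bar X\in\mathcal K$. By the law of large numbers,

$$\mathbb E\|\bar\Theta-s_0uv^T\|_2^2\to0,\qquad s_0=-\tfrac14\log(1-a^2).$$

For either value of $u_i$, the group totals of row $i$ are independent, and each is within $O(\omega^2)$ in total variation of a Bernoulli variable with mean $\omega$. So the two conditional laws of row $i$ are within $O(G\omega^2)=o(1)$ of each other.

The rows are independent, and hence $\mathbb E(\mathbb E[u_i\mid Y])^2\to0$. The Bayes risk for $s_0uv^T$ therefore tends to $s_0^2$, and so does the Bayes risk for $\bar\Theta$.

*Proof of (ii).* Fix an integer $h$ with $c(h-1)>1$. Let $w\in\{\pm1\}^{2h}$ have $h$ entries of each sign, and put

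$$H=\{x\in[-\gamma,\gamma]^{2h}:w^Tx=0\}.$$

Consider the functions $x\mapsto e^{k^Tx}$, for $k\in\mathbb N^{2h}$ with $\sum_gk_g<h$. Two of them agree on $H$ only if their exponents differ by an integer multiple of $w$, and the degree bound forces this multiple to be zero. Distinct exponentials are linearly independent on any open subset of a vector space. So these functions are linearly independent on $H$.

Their evaluation vectors at points of $H$ therefore span the whole space. In particular, for $z=\gamma w$, there are finitely many $x_l\in H$ and real numbers $c_l$ with

$$e^{k^Tz}=\sum_lc_le^{k^Tx_l}\qquad\text{whenever }\textstyle\sum_gk_g<h.$$

Taking $k=0$ gives $\sum_lc_l^+=1+\sum_lc_l^-$. Call this number $1/p$.

Let $\pi_0$ put mass $pc_l^+$ at each $x_l$. Let $\pi_1$ put mass $p$ at $z$ and mass $pc_l^-$ at each $x_l$. The vector $t=e^x$ has the same moments of total degree less than $h$ under both laws. The quantity $w^Tx/(2h)$ vanishes under $\pi_0$ and has mean $p\gamma$ under $\pi_1$.

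Let $f_\omega$ be the joint probability mass function of independent Poisson variables with means $\omega t_g$. Its $k$th derivative in $\omega$ has $\ell_1$ norm at most $(2\sum_gt_g)^k$. At $\omega=0$, this derivative is a polynomial of degree $k$ in $t$. By Taylor's formula, the mixtures of $f_\omega$ under $\pi_0$ and $\pi_1$ are within $O(\omega^h)$ in total variation.

Arrange the groups in $\lfloor G/(2h)\rfloor$ blocks with sign pattern $w$, and set $x_{ig}=0$ on the remaining groups. We compare two priors, with all draws independent.

- Under the first, every block of every row is drawn from $\pi_0$. Then $\bar\Theta=0$.
- Under the second, the blocks of the first $n/2$ rows are drawn from $\pi_1$ and the others from $\pi_0$. Then $\|\bar\Theta\|_2\to p\gamma/2$ in probability.

The total variation distance between the two resulting laws of $Y$ is

$$O(nG\omega^h)=O(nG^{1-h})\to0.$$

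The claim follows with $s_1=p\gamma/3$. □
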